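\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assF}{(F)}
\newtheorem*{assH}{(H)}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\U}{\mathcal U}
\newcommand{\E}{\mathcal E}

\title{Global contraction and pole placement by boundary feedback for 1D Lipschitz fully nonlinear parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $y_t=F(x,y,y_x,y_{xx})$ on an interval with one Dirichlet control. The function $F$ is uniformly elliptic, measurable in $x$, globally Lipschitz in the other variables with an arbitrary constant, and zero at the origin. For every $\delta\ge1$ we construct a time-independent, globally Lipschitz feedback for the derivative of the control. Under this feedback any two solutions, of any size, approach each other in $H^1$ at rate $\delta$ with overshoot $e^{C\sqrt\delta}$. Along every trajectory the control solves a prescribed linear differential equation of order $O(\sqrt\delta)$, whose roots are real and sufficiently negative. Both orders $\sqrt\delta$ are optimal. For small data the feedback also tolerates the locally Lipschitz nonlinearities of Xiao and Zhang, whose local theorem corresponds to a linear $F$.
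\end{abstract}

\section{Introduction}
\subsection{Motivation}
A linear parabolic equation can be stabilized at any rate by moving finitely many eigenvalues. This modal method was carried over to semilinear equations by Coron and Tr\'elat \cite{CT}. Xiao and Zhang \cite[Theorem 1.1]{XZ} applied it to
\begin{equation}\label{xz}
y_t=(a(x)y_x)_x+(b(x)+q)y+f(y),
\end{equation}
where $f:H^1\to L^2$ is locally Lipschitz and of higher order at zero. For each rate $\delta$ they obtained a linear boundary feedback such that $\|y(t)\|_{H^1}\le Me^{-\delta t}\|y_0\|_{H^1}$ whenever $\|y_0\|_{H^1_0}\le\rho$.

Xiang, Xiao and Zhang \cite{XXZ1} made this quantitative for the Allen--Cahn equation, with $M=\rho^{-1}=e^{C\sqrt\delta\ln\delta}$. For linear equations the overshoot $e^{C\sqrt\delta}$ follows from backstepping \cite{CN} and, with internal controls, from the frequency Lyapunov and LQ methods \cite{X,XXZ2}. See also \cite{GHMXZ} for quantitative Fredholm backstepping. When the nonlinearity is treated as a perturbation of such a design, the conclusion is local.

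Global stabilization of semilinear equations is proved in \cite{KK1,LP} under small-gain or matrix conditions on the size of the nonlinearity, and in \cite{KK2} for a class of superlinear reaction terms. For quasilinear equations, \cite{BH,BMWK} give local results and estimates of the region of attraction.

We show that pole placement has an exact nonlinear counterpart. It is global, it allows a nonlinear principal part, and it makes all closed-loop solutions converge to one another at a rate and with an overshoot that do not depend on the solutions. We do not know of an earlier stationary boundary feedback with this contraction property, even for $y_t=y_{xx}+g(y)$ with a general Lipschitz function $g$.

The idea is to select the control in a fixed, translation invariant space of exponential polynomials. A count of sign changes shows that, for smooth $F$, each initial state has exactly one such control whose trajectory decays fast. Uniqueness and translation invariance then turn this open-loop rule into a stationary feedback.

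Several ingredients are classical. We use Sturm's principle \cite{M} and the Karlin--McGregor idea \cite{KM} that determinants of solutions count non-intersecting paths. The link between sign changes and decay rates comes from the theory of invariant manifolds and Floquet bundles \cite{BF,CLM}. Our barriers are of the kind used by Krylov and Safonov \cite{KS}. Nodal arguments were recently applied to open-loop control of the cubic heat equation by L\"u and Wang \cite{LW}.

\subsection{Main result}
We study the system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
y_t=F(x,y,y_x,y_{xx})+f(y)&\text{in }\R^+\times(0,1),\\[1mm]
y(t,0)=u(t),\quad y(t,1)=0&\text{for }t>0,\\[1mm]
y(0,\cdot)=y_0
\end{array}\right.
\end{equation}
in the space $V=\{y\in H^1(0,1):y(1)=0\}$, with norm $\|y\|_V=\|y_x\|_{L^2}$. As in \cite{XZ}, the feedback acts through an integrator:
\begin{equation}\label{fb}
\dot u(t)=\K(y(t)),\qquad u(0)=y_0(0).
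\end{equation}
Solutions are strong: $y\in L^2(0,T;H^2)\cap H^1(0,T;L^2)$ and $u\in H^1(0,T)$ for all $T$. In particular $y\in C([0,\infty);V)$.

\begin{assF}
The function $F(x,s,p,r)$ is measurable in $x$, $F(x,0,0,0)=0$, and for some $\Lambda\ge1$,
\begin{align*}
|F(x,s,p,r)-F(x,s',p',r')|&\le\Lambda(|s-s'|+|p-p'|+|r-r'|),\\
F(x,s,p,r)-F(x,s,p,r')&\ge\Lambda^{-1}(r-r')\qquad\text{if }r\ge r'.
\end{align*}
\end{assF}

\begin{theorem}\label{th1}
Assume (F) and $f=0$. There is $C_0\ge1$, depending only on $\Lambda$, with the following property. Choose $\delta\ge1$, an integer $N\ge C_0\sqrt\delta$ and real numbers $\mu_0,\dots,\mu_N\ge C_0N^2$, and set $M=\exp(C_0\max_j\mu_j/N)$. Then there is a map $\K:V\to\R$ with
\[
\K(0)=0,\qquad|\K(y)-\K(\tilde y)|\le M\|y-\tilde y\|_{L^\infty},
\]
such that \eqref{sys}--\eqref{fb} has a unique global solution for every $y_0\in V$, and:
\begin{enumerate}
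\item[(i)] any two solutions satisfy
\begin{equation}\label{contr}
\|y(t)-\tilde y(t)\|_V\le Me^{-\delta t}\|y_0-\tilde y_0\|_V,\qquad t\ge0;
\end{equation}
\item[(ii)] along every solution, $\prod_{j=0}^N\left(\frac d{dt}+\mu_j\right)u=0$;
\item[(iii)] $\K$ is linear if $F$ is linear in $(s,p,r)$.
\end{enumerate}
The choice $N=\lceil C_0\sqrt\delta\,\rceil$, $\mu_j=C_0N^2$ gives $M\le e^{C\sqrt\delta}$ with $C=C(\Lambda)$.
\end{theorem}

Taking $\tilde y=0$ gives global rapid stabilization. We next add the term $f$, which may be nonlocal. The following assumption is slightly weaker than the one in \cite{XZ}.

\begin{assH}
The map $f:H^1(0,1)\to L^2(0,1)$ is Lipschitz on bounded sets, and $\|f(y)\|_{L^2}\le\beta(\|y\|_{L^\infty})\|y\|_{H^1}$ for a continuous nondecreasing function $\beta$ with $\beta(0)=0$.
\end{assH}

Let $\mathcal I_my$ be the piecewise linear interpolant of $y$ at the points $i/m$, $0\le i\le m$.

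\begin{theorem}\label{th2}
Assume (F) and let $\delta\ge1$. There are a constant $1\le M\le e^{C(\Lambda)\sqrt\delta}$ and a feedback $\K$ from Theorem \ref{th1}, both independent of $f$, with the following property. If $f$ satisfies (H) and $y_0\in V$ satisfies
\[
\beta(M\|y_0\|_V)\le M^{-1},
\]
then \eqref{sys}--\eqref{fb} has a unique global solution, and $\|y(t)\|_V\le Me^{-\delta t}\|y_0\|_V$ for $t\ge0$. The same holds with $\K\circ\mathcal I_m$ in place of $\K$ if $m\ge M^2$. In particular, when $f=0$, finitely many point measurements suffice for global rapid stabilization.
\end{theorem}

\begin{remark}
Equation \eqref{xz} corresponds to $F=a(x)r+a'(x)p+(b(x)+q)s$. In that case $\K$ is a modal feedback of the form used in \cite{XZ} (Remark \ref{modal}). Thus Theorem \ref{th2} contains the stabilization result of \cite{XZ}, with quantitative $M$ and $\rho$ and without the logarithm of \cite{XXZ1}.
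\end{remark}

\begin{remark}
Neither $\log M$ nor $N$ can be $o(\sqrt\delta)$, even for the heat equation (Proposition \ref{sharp}). We do not optimize the constants.
\end{remark}

\begin{remark}
The feedback depends on $F$ and is obtained as a limit, without a closed formula. For smooth $F$ it has an intrinsic characterization (Proposition \ref{smooth}). The global statements concern the Lipschitz part $F$. We claim nothing global for a general $f$.
\end{remark}

Section \ref{s2} collects the tools, and Section \ref{s3} builds the feedback and proves both theorems. Section \ref{s4} treats Bellman--Isaacs equations and nonlinear diffusion with a flux control. Two lemmas on sign changes are proved in the Appendix.

\section{Preliminaries}\label{s2}
\subsection{Notation}
We write $\|\cdot\|_p$ for the $L^p(0,1)$ norm and $\langle\cdot,\cdot\rangle$ for the $L^2$ product. Note that $\|y\|_\infty\le\|y\|_V$. Constants $C,C_1,\dots$ depend only on $\Lambda$. Given $N$, we always put $\tau=1/N$.

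Let $\mathcal L$ be the class of operators $L=a\partial_x^2+b\partial_x+c$ whose coefficients are measurable in $(t,x)$ and satisfy $\Lambda^{-1}\le a\le\Lambda$, $|b|,|c|\le\Lambda$. We call $L$ \emph{smooth} if its coefficients are smooth on $\R^2$ with bounded derivatives. Every $L\in\mathcal L$ is an a.e.\ limit of smooth operators in $\mathcal L$. The class is invariant under translation and reversal of time, and under $x\mapsto1-x$. We consider
\begin{equation}\label{lin}
z_t=Lz+g,\qquad z(t,0)=v(t),\qquad z(t,1)=0.
\end{equation}
Unless $g$ is mentioned, it is zero. A solution is \emph{free} if $g=0$ and $v=0$. By (F), the difference of two solutions of \eqref{sys} with $f=0$ solves \eqref{lin} for some $L\in\mathcal L$.

\subsection{Energy estimates}
\begin{lemma}\label{en}
Strong solutions of \eqref{lin} satisfy, for every $A\ge1$,
\begin{equation}\label{E}
\frac d{dt}\|z\|_V^2+A\|z\|_V^2+\frac1{2\Lambda}\|z_{xx}\|_2^2\le C\left(A^2\|z\|_\infty^2+\|g\|_2^2+|\dot v|^2\right).
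\end{equation}
On $(0,T)\times(0,1)$ with $T\le1$,
\begin{gather}
\sup_t\|z\|_V+\|z_{xx}\|_{L^2}+\|z_t\|_{L^2}\le C(\|z(0)\|_V+\|g\|_{L^2}+\|\dot v\|_{L^2}),\label{W}\\
\sup|z|\le CT^{1/4}\|g\|_{L^2}\qquad\text{if }z(0)=0,\ v=0.\label{occ}
\end{gather}
\end{lemma}
\begin{proof}
Put $\hat z=z-(1-x)v$. Then
\[
\|z\|_V^2=\|\hat z_x\|_2^2+v^2\le2\|z\|_\infty\|z_{xx}\|_2+\|z\|_\infty^2.
\]
Multiplying the equation of $\hat z$ by $-2z_{xx}$ gives
\[
\frac d{dt}\|z\|_V^2+\Lambda^{-1}\|z_{xx}\|_2^2\le C(\|z\|_V^2+\|g\|_2^2+|\dot v|^2).
\]
These inequalities imply \eqref{E} and \eqref{W}. For \eqref{occ}, use $\|z\|_\infty^2\le2\|z\|_2\|z\|_V$ and $\|z(t)\|_2\le T^{1/2}\|z_t\|_{L^2}$.
\end{proof}

The same computation shows that, after subtracting $(1-x)u$, the operator $-F$ is Lipschitz and strongly monotone up to a multiple of the identity in the triple $H^2\cap H_0^1\subset H_0^1\subset L^2$. By the theory of monotone operators \cite[Section III.4]{S}, the open-loop problem $y_t=F+g$ has a unique strong solution for $y_0\in V$, $g\in L^2$ and $u\in H^1$ with $u(0)=y_0(0)$. The same holds for \eqref{lin}.

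By \eqref{W} and dominated convergence, solutions depend continuously on the data, and on $F$ or $L$ under a.e.\ convergence with fixed $\Lambda$. In particular the maximum principle
\begin{equation}\label{mp}
\|z(t)\|_\infty\le e^{\Lambda t}\max\Big\{\|z(0)\|_\infty,\ \max_{[0,t]}|v|\Big\}\qquad(g=0)
\end{equation}
extends from smooth operators to all of $\mathcal L$.

For smooth $L$, an \emph{adjoint solution} is a solution of
\[
-\varphi_t=L^*\varphi:=(a\varphi)_{xx}-(b\varphi)_x+c\varphi,\qquad\varphi(t,0)=\varphi(t,1)=0.
\]
For $g=0$, integration by parts gives
\begin{equation}\label{green}
\frac d{dt}\langle z,\varphi\rangle=v(t)\,(a\varphi_x)(t,0).
\end{equation}
By duality with \eqref{mp}, for $s\le t$,
\begin{equation}\label{dual}
\max\Big\{\|\varphi(s)\|_1,\ \int_s^t|a\varphi_x|(t',0)\,dt'\Big\}\le e^{\Lambda(t-s)}\|\varphi(t)\|_1.
\end{equation}

\subsection{Sign changes}
We start with Sturm's principle (cf.\ \cite{M}).

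\begin{lemma}\label{sturm}
Let $z$ solve a homogeneous linear parabolic equation with smooth coefficients in the region $t_0<t\le t_1$, $\gamma_-(t)<x<\gamma_+(t)$, where $\gamma_-<\gamma_+$ are smooth. Assume that $z$ is continuous on the closure.
\begin{enumerate}
\item[(i)] If $z(t_1,x_1)>0$, then $z>0$ on a continuous graph $x=\gamma(t)$ joining $(t_1,x_1)$ to the parabolic boundary.
\item[(ii)] The function $z(t_1)$ has at most as many sign changes as $z$ has along the parabolic boundary.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that the zero order coefficient is negative. Let $G$ be the set of interior points joined to $(t_1,x_1)$ by a graph in $\{z>0\}$, and let $Q$ maximize $z$ on $\overline G$. If $Q$ were not on the parabolic boundary, all nearby earlier points would lie in $G$. Then $z_t\ge0$, $z_x=0$ and $z_{xx}\le0$ at $Q$, contradicting the equation. So $Q$ is on the parabolic boundary, and a graph starting near $Q$ can be prolonged backward to that boundary within $\{z>0\}$. This proves (i). Graphs of opposite signs cannot meet, which gives (ii).
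\end{proof}

We also use a theorem of Jones and Karlovitz \cite{JK}. Let $E\subset C[0,1]$ have dimension $N$, and suppose that each element has fewer than $N$ sign changes. Then for any $0=x_0<\dots<x_N=1$, some $\varphi\in E\setminus\{0\}$ satisfies $(-1)^i\varphi\ge0$ on $[x_{i-1},x_i]$ for all $i$. Letting superfluous nodes tend to $1$, we obtain
\begin{equation}\label{jk}
\begin{gathered}
\text{if $w\in C[0,1]$ has fewer than $N$ sign changes,}\\
\text{then $w\varphi\ge0$ for some $\varphi\in E\setminus\{0\}$.}
\end{gathered}
\end{equation}

The next two lemmas are quantitative. Their constants do not involve derivatives of the coefficients. Divide $(0,1)$ into $8N$ equal open intervals $I$, called \emph{cells}, and let $I'$ be the middle half of $I$.

\begin{lemma}\label{low}
Let $L\in\mathcal L$ be smooth, $N\ge1$ and $\tau\le t_*\le4\tau$.
\begin{enumerate}
\item[(i)] If $z$ is free and $z(0)$ has fewer than $N$ sign changes, then
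\[
\inf_{I'}|z(t_*)|\ge e^{-CN}\|z(\tau)\|_\infty\quad\text{for more than $4N$ cells.}
\]
\item[(ii)] If $\varphi_t=L^*\varphi$ with zero boundary values and $\varphi(0)$ has fewer than $N$ sign changes, then
\[
\int_{I'}|\varphi(t_*)|\ge e^{-CN}\|\varphi(\tau)\|_1\quad\text{for more than $4N$ cells.}
\]
\item[(iii)] If $z(0)=0$ and the boundary value $v$ of $z$ has fewer than $N$ sign changes, then
\[
\min_{t\in\tau\overline I}|v(t)|\le e^{CN}\|z(t_*)\|_\infty\quad\text{for more than $6N$ cells.}
\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{app}
Let $L\in\mathcal L$ be smooth, $N\ge2$, and let $z$ be free on $[0,T]$ with $T\le1$. There is $w_0\in H_0^1$ with fewer than $N$ sign changes such that
\[
\|z(T)-w_0\|_\infty\le Ce^{-N^2T/C}\|z(0)\|_\infty.
\]
\end{lemma}

\subsection{Exponential polynomials}
For real $\mu_0,\dots,\mu_N$ let
\[
\E=\ker\prod_{j=0}^N\Big(\frac d{dt}+\mu_j\Big),\qquad\bar\mu=\max_j\mu_j.
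\]
This space has dimension $N+1$ and is translation invariant. By Rolle's theorem a nonzero element has at most $N$ real zeros, counted with multiplicity. For positive exponents we put $\|v\|_\E=\sup_{t\ge0}|v(t)|$. Newman's inequality \cite{N}, which extends to repeated exponents by continuity, states that
\begin{equation}\label{newman}
\|\dot v\|_\E\le11(\mu_0+\dots+\mu_N)\|v\|_\E.
\end{equation}
The next lemma is a comparison result of a standard type (cf.\ \cite[Chapter 3]{BE}).

\begin{lemma}\label{ex}
If all $\mu_j\ge\mu\in\R$ and $t_0<\dots<t_N\le t$, then every $v\in\E$ satisfies
\[
|v(t)|\le\sum_{i=0}^N|v(t_i)|\,e^{-\mu(t-t_i)}\prod_{l\ne i}\frac{t-t_l}{|t_i-t_l|}.
\]
\end{lemma}
\begin{proof}
Suppose that $g\ne0$ lies in such a space of dimension $k+1$ and has $k\ge1$ distinct zeros. Let $\nu$ be one of the exponents. By Rolle's theorem $(\frac d{dt}+\nu)g$ has exactly $k-1$ zeros, all before the last zero of $g$. Hence it has the same sign as $g$ near $+\infty$.

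Let $\ell\in\E$ satisfy $\ell(t_i)=1$ and $\ell(t_l)=0$ for $l\ne i$. Let $\tilde\ell$ be the corresponding function when one exponent, say $\mu_0>\mu$, is replaced by $\mu$. Both have the sign $(-1)^{N-i}$ on $(t_N,\infty)$. With $D=\prod_{j\ge1}(\frac d{dt}+\mu_j)$ we have $D\tilde\ell=\alpha e^{-\mu t}$, and $\alpha$ has the same sign by the first paragraph.

The difference $\tilde\ell-\ell$ has $N+1$ zeros in a space of dimension $N+2$, and
\[
\Big(\frac d{dt}+\mu_0\Big)D(\tilde\ell-\ell)=\alpha(\mu_0-\mu)e^{-\mu t}.
\]
So $\tilde\ell-\ell$ also has the sign of $\alpha$ on $(t_N,\infty)$, and $|\ell|\le|\tilde\ell|$ there. Lowering all exponents to $\mu$ reduces the claim to Lagrange's formula.
\end{proof}

\section{Proofs of Theorems \ref{th1} and \ref{th2}}\label{s3}
We first select a control on a finite horizon. We then let the horizon tend to infinity, which produces a well-posed stationary closed loop. The decay estimates in $V$ come last.

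\subsection{Control design}
Let $E$ be an $N$-dimensional space of smooth functions on $[0,1]$, each vanishing at both ends and having fewer than $N$ sign changes. For a horizon $S$, our design rule is
\begin{equation}\label{rule}
u\in\E,\qquad u(0)=y_0(0),\qquad y(S)\perp E.
\end{equation}
We analyse it for linear equations, uniformly in $L\in\mathcal L$.

\begin{lemma}\label{adj}
There are $C_1$ and $S_0=S_0(\Lambda,E)\ge2$ such that the following holds for $S\ge S_0$ and smooth $L\in\mathcal L$. Let $\mathcal Z$ be the space of adjoint solutions on $[0,S]$ with $\varphi(S)\in E$.
\begin{enumerate}
\item[(i)] $\|\varphi(s)\|_1\le e^{C_1N(1+Ns)}\|\varphi(0)\|_1$ for $\varphi\in\mathcal Z$ and $0\le s\le S$.
\item[(ii)] Let $\tau\le t\le1$, let $w$ be free on $[t-\tau,t]$, and let $w(t-\tau)$ have fewer than $N$ sign changes. Then some $\varphi\in\mathcal Z$ with $\|\varphi(t)\|_1=1$ satisfies
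\[
\|w(t)\|_\infty\le e^{C_1N}\langle w(t),\varphi(t)\rangle.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{sturm}, each $\varphi(s)$ has fewer than $N$ sign changes. Repeated use of Lemma \ref{low}(ii), in reversed time, gives (i) for $s\le S-\tau$.

To treat the last interval, put $e=\varphi(S)$. Take an integer $N'\ge N$, and let $\zeta$ be free with $\zeta(S-1/N')=e$. By \eqref{W},
\[
\|\zeta(S)-e\|_2\le C(N')^{-1/2}\|e\|_V\le\tfrac12\|e\|_2
\]
if $N'=N'(\Lambda,E)$ is large. Hence
\[
\tfrac12\|e\|_2^2\le\langle\zeta(S),e\rangle=\langle e,\varphi(S-1/N')\rangle\le\|e\|_\infty\|\varphi(S-1/N')\|_1.
\]
Using Lemma \ref{low}(ii) repeatedly with $N'$ in place of $N$, we get $\|\varphi(S)\|_1\le C(\Lambda,E)\|\varphi(S-\tau)\|_1$. Choose $S_0$ so that $C(\Lambda,E)\le e^{S_0-1}$. Then \eqref{dual} gives (i) on $[S-\tau,S]$, with $C_1$ still depending only on $\Lambda$.

By (i) and \eqref{dual}, the space $\{\varphi(t):\varphi\in\mathcal Z\}$ has dimension $N$. So \eqref{jk} provides $\varphi\in\mathcal Z$ with $w(t)\varphi(t)\ge0$ and $\|\varphi(t)\|_1=1$. Apply Lemma \ref{low}(i) to $w$ on $[t-\tau,t]$, and Lemma \ref{low}(ii) to $\varphi$ on $[t,t+\tau]$, both with $t_*=\tau$. There are $8N$ cells, so one cell satisfies both estimates. Integrating $w(t)\varphi(t)$ over its middle half gives (ii).
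\end{proof}

\begin{proposition}\label{key}
There are $C$, $\kappa>C_1$, $K$ and $N_0\ge\max\{K,\Lambda^2\}$, depending only on $\Lambda$, with the following property. Let $N\ge N_0$, $\mu_j\ge\kappa N^2$ for all $j$, $S\ge S_0$ and $M_0=e^{C\bar\mu/N}$. Let $L\in\mathcal L$, and let $z$ solve \eqref{lin} on $[0,S]$ with $v\in\E$.
\begin{enumerate}
\item[(i)] If $0\le R\le S$, $\zeta$ is free on $[R,S]$ and $z(S)-\zeta(S)\perp E$, then
\[
\|v\|_\E\le M_0\big(\|z(0)\|_\infty+e^{CN^2R}\|\zeta(R)\|_\infty\big).
\]
\item[(ii)] If $z(S)\perp E$, then $\|z(K\tau)\|_\infty\le e^{-N}\|z(0)\|_\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
We take $K\ge6$, $\kappa\ge64$ and $N\ge K$. The constants $C$ below do not depend on $K$ or $\kappa$. Until Step 4 the operator $L$ is smooth, and we put
\[
\rho=\sup_{0\ne\varphi\in\mathcal Z}\frac{|\langle z(S),\varphi(S)\rangle|}{\|\varphi(0)\|_1}.
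\]

\noindent\textbf{Step 1.} We bound the control by its effect on the state.

The function $v^0=v-v(0)e^{-\mu_0t}\in\E$ vanishes at $0$, so it has fewer than $N$ sign changes on $(0,\infty)$. Take a smooth cutoff $0\le\chi\le1$, equal to $1$ on $[0,2\tau]$ and to $0$ on $[3\tau,\infty)$. Let $w$ be the solution with initial value $0$ and boundary value $\chi v^0$. By Lemma \ref{sturm}, every $w(t)$ has fewer than $N$ sign changes.

Apply Lemma \ref{low}(iii) and keep non-adjacent cells. We find $N+1$ points of $[0,\tau]$, at mutual distances at least $1/(8N^2)$, where $|v^0|\le m_0:=e^{CN}\|w(4\tau)\|_\infty$. For $t\ge\tau$, Lemma \ref{ex} gives
\[
|v^0(t)|\le m_0e^{-\kappa N^2(t-\tau)}\frac{(16N^2t)^N}{N!}\le m_0e^{-\kappa N^2(t-\tau)+16N^2t}.
\]
Now apply Lemma \ref{ex} to $v^0(-t)$, with $\mu=-\bar\mu$ and equally spaced nodes in $[-2\tau,-\tau]$. This gives $|v^0|\le m_0e^{36N+2\bar\mu/N}$ on $[0,\tau]$. With $m=m_0+\|z(0)\|_\infty$ we conclude that
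\begin{equation}\label{vb}
\|v\|_\E\le me^{C\bar\mu/N},\qquad|v(t)|\le me^{-\kappa N^2t/4}\quad(t\ge2\tau).
\end{equation}

\noindent\textbf{Step 2.} We bound $m$.

Let $\bar z$ have initial value $z(0)$ and boundary value $\chi v$. It is free after time $3\tau$. For $3\tau\le t\le S$ and $\varphi\in\mathcal Z$, identity \eqref{green} gives
\[
\langle\bar z(t),\varphi(t)\rangle=\langle z(S),\varphi(S)\rangle-\int_{2\tau}^S(1-\chi(s))v(s)(a\varphi_x)(s,0)\,ds.
\]
Split the integral at the times $l\tau$. By \eqref{vb}, \eqref{dual} and Lemma \ref{adj}(i), its modulus is at most
\[
me^\Lambda\sum_{l\ge2}e^{-\kappa Nl/4+C_1N(l+2)}\|\varphi(0)\|_1\le me^{-\kappa N/4}\|\varphi(0)\|_1
\]
if $\kappa$ is large. Let $4\tau\le t\le1$, and let $w'$ be any free solution on $[t-\tau,t]$ with fewer than $N$ sign changes. Lemma \ref{adj}(ii) and \eqref{dual} now give
\begin{equation}\label{tr}
\|w'(t)\|_\infty\le e^{CN}\big(\|w'(t)-\bar z(t)\|_\infty+\rho+me^{-\kappa N/4}\big).
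\end{equation}
Take $w'=w$ and $t=4\tau$. By \eqref{mp}, $\|w(4\tau)-\bar z(4\tau)\|_\infty\le e^\Lambda\|z(0)\|_\infty$. Therefore
\[
m\le e^{CN}\big(\|z(0)\|_\infty+\rho+me^{-\kappa N/4}\big).
\]
For large $\kappa$ the last term is absorbed, and we obtain
\begin{equation}\label{mb}
m+\|\bar z(4\tau)\|_\infty\le e^{CN}(\|z(0)\|_\infty+\rho).
\end{equation}

\noindent\textbf{Step 3.} We prove the decay.

Apply Lemma \ref{app} to $\bar z$ on $[4\tau,(K-1)\tau]$. Let $w'$ be the free solution starting at time $(K-1)\tau$ from the resulting approximation. Then
\[
\|w'(K\tau)-\bar z(K\tau)\|_\infty\le Ce^{-(K-5)N/C}\|\bar z(4\tau)\|_\infty.
\]
Moreover $\|z(K\tau)-\bar z(K\tau)\|_\infty\le e^\Lambda me^{-\kappa N/2}$, by \eqref{mp} and \eqref{vb}. Combining these bounds with \eqref{tr} and \eqref{mb} gives
\begin{equation}\label{db}
\|z(K\tau)\|_\infty\le e^{CN}\big(e^{-(K-5)N/C}+e^{-\kappa N/4}\big)\|z(0)\|_\infty+e^{CN}\rho.
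\end{equation}
Fix $K$ and $\kappa$ so large that the coefficient of $\|z(0)\|_\infty$ is at most $e^{-N}$.

\noindent\textbf{Step 4.} We remove the smoothness assumption.

Let smooth operators $L_k\in\mathcal L$ tend to $L$ a.e. Let $z_k,\zeta_k$ be the solutions with the same data as $z,\zeta$, where $\zeta=0$ in case (ii). They converge uniformly. By \eqref{green} and $z(S)-\zeta(S)\perp E$,
\[
|\langle z_k(S),\varphi(S)\rangle|\le|\langle\zeta(R),\varphi(R)\rangle|+o(1)\|\varphi(S)\|_1
\]
for the adjoint solutions of $L_k$ with $\varphi(S)\in E$. Lemma \ref{adj}(i) is uniform in $k$, so
\[
\limsup_k\rho_k\le e^{C_1N(1+NR)}\|\zeta(R)\|_\infty.
\]
Passing to the limit in \eqref{vb}, \eqref{mb} and \eqref{db} proves both claims.
\end{proof}

From now on $N$ and the $\mu_j$ are as in Proposition \ref{key}, and $M_1=e^{\Lambda+N}M_0$. We take $f=0$ until the proof of Theorem \ref{th2}.

\begin{lemma}\label{fin}
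For $S\ge S_0$ and $y_0\in V$, exactly one control $u=\U_S(y_0)$ satisfies \eqref{rule}. Moreover $\U_S(0)=0$, and the corresponding trajectories satisfy
\begin{gather}
\|\U_S(y_0)-\U_S(\tilde y_0)\|_\E\le M_0\|y_0-\tilde y_0\|_\infty,\label{lip}\\
\|y(t)-\tilde y(t)\|_\infty\le M_1e^{-N^2t/K}\|y_0-\tilde y_0\|_\infty\qquad(0\le t\le S-S_0).\label{dec}
\end{gather}
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projection onto $E$. The map $u\mapsto\Pi y(S)$ is continuous from the $N$-dimensional affine space $\{u\in\E:u(0)=y_0(0)\}$ to $E$. Apply Proposition \ref{key}(i) to the difference $z$ of two trajectories starting from $y_0$, with $R=S$ and $\zeta(S)=\Pi z(S)$. It shows that the map is injective with a Lipschitz inverse, so its range is closed. The range is open by invariance of domain. Hence the map is onto, and $\U_S$ is well defined.

Proposition \ref{key}(i) with $\zeta=0$ gives \eqref{lip}. Since $\E$ is translation invariant, the proposition applies from any starting time in $[0,S-S_0]$. Put $j=\lfloor t/(K\tau)\rfloor$ and use (ii) $j$ times. Then use (i) from the time $jK\tau$, together with \eqref{mp}. This gives \eqref{dec}.
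\end{proof}

\subsection{The stationary feedback and well-posedness}
Suppose first that $F\in C^\infty([0,1]\times\R^3)$. Its linearization $L_0\in\mathcal L$ at zero, with Dirichlet conditions, is self-adjoint in $L^2(\omega\,dx)$ for a smooth weight $\omega>0$. Let $L_0e_j=-\lambda_je_j$, with $\lambda_1<\lambda_2<\cdots$ and $e_j$ orthonormal in that space. We take
\[
E=\operatorname{span}\{\omega e_1,\dots,\omega e_N\},\qquad Py=\sum_{j\le N}\langle y,\omega e_j\rangle e_j.
\]
Thus $y\perp E$ means $Py=0$. This $E$ is admissible by Sturm's theorem \cite{BHe}: a nontrivial combination of $e_1,\dots,e_N$ has at most $N-1$ zeros in $(0,1)$.

Lemma \ref{adj}(i), applied to $e^{\lambda_Nt}\omega e_N$ with $S\to\infty$, gives $\lambda_N\le C_1N^2<\min_j\mu_j$. Also $\lambda_N>0$. Indeed, $e_N$ has a nodal interval of length at most $1/N$. In the $L^2$ norm of that interval we have $\|e_N''\|\ge\pi N\|e_N'\|$, and
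\[
\lambda_N\|e_N'\|^2=\int e_N''L_0e_N\ge\Lambda^{-1}\|e_N''\|^2-2\Lambda\|e_N''\|\,\|e_N'\|>0
\]
because $N\ge\Lambda^2$.

\begin{proposition}\label{smooth}
Let $F$ be smooth and let $\lambda_N<\theta<\min\{\lambda_{N+1},\mu_0,\dots,\mu_N\}$. For each $y_0\in V$ there is exactly one $u\in\E$ with $u(0)=y_0(0)$ whose trajectory satisfies $\|y(t)\|_V=O(e^{-\theta t})$. It is the limit of $\U_S(y_0)$ as $S\to\infty$ through the integers.
\end{proposition}
\begin{proof}
Constants $C'$ may depend on all the data, but not on $S$ or $n$.

\noindent\textbf{Step 1.} We prove a dichotomy estimate near $L_0$.

For $L\in\mathcal L$, let $U_n$ be the free evolution in $H_0^1$ from time $n$ to time $n+1$. Let $d_n$ be the distance in $L^2((n,n+1)\times(0,1))$ between the coefficients of $L$ and of $L_0$. We claim that $\|U_n-e^{L_0}\|\to0$ as $d_n\to0$.

Take $n=0$ and $\|\zeta_0\|_V=1$. The difference of the two evolutions solves \eqref{lin} with zero data and source $g=(L-L_0)e^{tL_0}\zeta_0$, and $\|g\|_{L^2}\le C$. Split $g$ at a time $\varepsilon\le1/2$. The later part contributes at most $C'(\varepsilon)d_0$, since $e^{tL_0}\zeta_0$ is bounded in $C^2$ for $t\ge\varepsilon$. The response to the earlier part is bounded by $C\varepsilon^{1/4}$ in the supremum norm, by \eqref{occ} and \eqref{mp}. By \eqref{E}, its squared $V$-norm at time $1$ is at most $Ce^{-A/2}+CA\varepsilon^{1/2}$. Choosing $A$, then $\varepsilon$, then $d_0$ proves the claim.

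Fix $\theta'\in(\lambda_N,\theta)$. If $d_n$ is small enough for $R\le n<S$, then every sequence $\xi_R,\dots,\xi_S\in H^1_0$ satisfies, for $\vartheta\in\{\theta',\theta\}$,
\begin{equation}\label{lp}
\begin{aligned}
\max_ne^{\vartheta n}\|\xi_n\|_V\le C'\Big(&e^{\vartheta R}\|(1-P)\xi_R\|_V+e^{\vartheta S}\|P\xi_S\|_V\\
&+\max_ne^{\vartheta n}\|\xi_{n+1}-U_n\xi_n\|_V\Big).
\end{aligned}
\end{equation}
This is the Lyapunov--Perron estimate. With $e^{L_0}$ in place of $U_n$, it follows by solving forward for $(1-P)\xi_n$ and backward for $P\xi_n$, since $\lambda_N<\vartheta<\lambda_{N+1}$. The error $(U_n-e^{L_0})\xi_n$ is then absorbed.

For a difference of two solutions, we take as coefficients of $L$ the averages of $F_r,F_p,F_s$ along the segment joining them. These derivatives are bounded and continuous. Hence $d_n$ is small whenever both solutions are small in $L^2(n,n+1;H^2)$.

\noindent\textbf{Step 2.} We prove existence.

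The controls $u^S=\U_S(y_0)$ are bounded in the finite-dimensional space $\E$, so $|u^S|+|\dot u^S|\le C'e^{-\theta t}$. Let $y^S$ be their trajectories. Use \eqref{dec}, then \eqref{mp} on $[S-S_0,S]$, and finally \eqref{E}. We find that $\|y^S\|_{L^2(n,n+1;H^2)}\to0$ as $n\to\infty$, uniformly in $S>n$.

So \eqref{lp} holds for the equation of $y^S-0$, with $R$ independent of $S$. Take $\xi_n=y^S(n)-(1-x)u^S(n)$. Then $\|P\xi_S\|_V\le C'e^{-\theta S}$ by \eqref{rule}, and $\|\xi_{n+1}-U_n\xi_n\|_V\le C'e^{-\theta n}$ by \eqref{W}. Hence $\|y^S(t)\|_V\le C'e^{-\theta t}$ on $[0,S]$. Every limit point of $(u^S)$ therefore has the required property.

\noindent\textbf{Step 3.} We prove uniqueness, which also gives the convergence of $(u^S)$.

Let $z$ be the difference of two such trajectories, with boundary value $v\in\E$. Then $z(0)=0$, and \eqref{lp} holds for its equation with a fixed $R$ and all $S>R$. For free solutions with $\zeta(R)\in\operatorname{ran}P$, it gives
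\[
\|\zeta(R)\|_V\le C'e^{\theta'S}\|P\zeta(S)\|_V.
\]
Thus $\zeta(R)\mapsto P\zeta(S)$ is a bijection of $\operatorname{ran}P$, and we can choose $\zeta$ with $P\zeta(S)=Pz(S)$. Proposition \ref{key}(i) gives $\|v\|_\E\le C'e^{(\theta'-\theta)S}$. Letting $S\to\infty$ yields $v=0$.
\end{proof}

\begin{proposition}\label{sel}
Assume only (F). There is a map $\U:V\to\E$ with $\U(0)=0$ and $\U(y_0)(0)=y_0(0)$ that satisfies \eqref{lip}. Its trajectories satisfy \eqref{dec} for all $t\ge0$, and
\begin{equation}\label{shift}
\U(y(t))=\U(y_0)(t+\cdot),\qquad t\ge0.
\end{equation}
If $F$ is linear, so is $\U$.
\end{proposition}
\begin{proof}
For smooth $F$ put $\U=\lim\U_S$. The estimates pass to the limit. Identity \eqref{shift} and linearity follow from the uniqueness in Proposition \ref{smooth}.

In general, extend $F$ by $F=r$ for $x\notin(0,1)$, mollify in all variables, and subtract the value at $(x,0,0,0)$. The resulting smooth functions $F_k$ satisfy (F) with the same $\Lambda$, and they are linear if $F$ is. They converge to $F$ for a.e.\ $x$ and all $(s,p,r)$.

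The constants $M_0$, $M_1$ and $K$ do not depend on $k$. So the maps $\U_k$ are equi-Lipschitz from the separable space $V$ into the finite-dimensional space $\E$, and they vanish at $0$. A subsequence converges pointwise to a map $\U$, and the trajectories then converge in $C([0,T];V)$ for every $T$. All the stated properties pass to the limit; for \eqref{shift} we use the uniform Lipschitz bound.
\end{proof}

We define the \textbf{feedback}
\begin{equation}\label{K}
\K(y)=\frac d{dt}\U(y)(t)\Big|_{t=0}.
\end{equation}
By \eqref{newman} and \eqref{lip}, it is Lipschitz for $\|\cdot\|_\infty$ with constant $M_2=11(N+1)\bar\mu M_0$. By \eqref{shift}, the trajectory driven by $u=\U(y_0)$ satisfies \eqref{fb}. It is the only closed-loop solution. Indeed, the difference of two solutions satisfies \eqref{E} with $|\dot v|\le M_2\|z\|_V$, and Gronwall's lemma applies.

\begin{remark}\label{modal}
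Let $F$ be linear and smooth. If $y_0(0)=0$ and $Py_0=0$, then $\U(y_0)=0$. Hence
\[
\K(y)=k\,y(0)+\sum_{j\le N}k_j\langle y,\omega e_j\rangle.
\]
This form persists for continuous coefficients, because $\omega$ and the $e_j$ converge under mollification. For \eqref{xz} we have $\omega=1$. With $u(0)=0$, equation \eqref{fb} then becomes $u(t)=\int_0^te^{k(t-s)}\sum_jk_j\langle y(s),e_j\rangle\,ds$, as in \cite{XZ}.
\end{remark}

\subsection{Rapid stabilization}
\begin{proof}[Proof of Theorem \ref{th1}]
Take $C_0\ge\max\{N_0,\kappa,\sqrt K\}$, so that the preceding results apply and $N^2/K\ge\delta$. Let $\K$ be given by \eqref{K}. Well-posedness, (ii) and (iii) have been proved above. The difference $z$ of two solutions satisfies
\[
\|z(t)\|_\infty\le M_1e^{-\delta t}\|z(0)\|_V,\qquad|\dot v|\le M_2\|z\|_\infty.
\]
Integrating \eqref{E} with $A=2\delta+1$ gives
\[
\|z(t)\|_V^2\le\big(1+C(A^2+M_2^2)M_1^2\big)e^{-2\delta t}\|z(0)\|_V^2.
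\]
Since $\bar\mu/N\ge N\ge\sqrt\delta$, each of $A$, $M_1$, $M_2$ is at most $e^{C\bar\mu/N}$. Enlarging $C_0$ gives \eqref{contr} and the Lipschitz bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Take $\K$ from Theorem \ref{th1} for the rate $\delta+2$, with a constant $M_*$ such that $\delta+2\le M_*\le e^{C\sqrt\delta}$. Let $\Phi_t$ be its closed-loop semiflow for $f=0$.

\noindent\textbf{Step 1.} We estimate the effect of disturbances.

Let $y_t=F+g$ and $\dot u=\K(y)+d$, and put $G=\|g\|_2^2+|d|^2$. Divide $[0,t]$ into intervals $[t_j,t_{j+1}]$ of length $M_*^{-2}$, the last one possibly shorter. By \eqref{E} and Gronwall's lemma,
\[
\|y(t_{j+1})-\Phi_{t_{j+1}-t_j}y(t_j)\|_V^2\le C\int_{t_j}^{t_{j+1}}G.
\]
Sum the increments of $j\mapsto\Phi_{t-t_j}y(t_j)$ and use \eqref{contr}:
\[
\|y(t)-\Phi_ty_0\|_V\le CM_*\sum_je^{-(\delta+2)(t-t_{j+1})}\Big(\int_{t_j}^{t_{j+1}}G\Big)^{1/2}.
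\]
Since $\sum_je^{-2(t-t_{j+1})}\le CM_*^2$, the Cauchy--Schwarz inequality gives, with $M_3=CM_*^4$,
\begin{equation}\label{iss}
\|y(t)\|_V^2\le M_3e^{-2(\delta+1)t}\|y_0\|_V^2+M_3\int_0^te^{-2(\delta+1)(t-s)}G(s)\,ds.
\end{equation}

\noindent\textbf{Step 2.} We close the estimate with $M=2M_3$.

By \eqref{W}, a contraction argument in $C([0,T];V)$ gives a unique local solution, for either feedback. Here $f$ and the feedback are treated as given terms, and they gain a factor $T^{1/2}$. The solution continues as long as $\|y(t)\|_V$ stays bounded. We may assume $y_0\ne0$.

Take $g=f(y)$, and $d=0$ or $d=\K(\mathcal I_my)-\K(y)$. In the second case $|d|\le M_*m^{-1/2}\|y\|_V$. As long as $\|y(t)\|_V\le M\|y_0\|_V$, we have
\[
G\le(2+M_*^2)M^{-2}\|y\|_V^2\le M_3^{-1}\|y\|_V^2.
\]
Then \eqref{iss} and Gronwall's lemma give $\|y(t)\|_V\le M_3^{1/2}e^{-\delta t}\|y_0\|_V$. Since $M_3^{1/2}<M$, this bound persists for all time.
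\end{proof}

The orders $\sqrt\delta$ cannot be improved, by the usual moment argument.

\begin{proposition}\label{sharp}
Let $F=r$, $f=0$, $y_0=\sin\pi x$ and $\delta\ge50$. If some control gives $\|y(t)\|_V\le Me^{-\delta t}\|y_0\|_V$ for all $t\ge0$, then $M\ge(8\pi)^{-1}2^{\sqrt\delta/(2\pi)}$. If this control belongs to $\E$, then also $N\ge\sqrt\delta/(2\pi)-2$.
\end{proposition}
\begin{proof}
Since $|u|\le\|y\|_V$, the function $\hat u(\lambda)=\int_0^\infty e^{\lambda t}u\,dt$ is holomorphic and bounded by $M$ for $|\lambda-\pi^2|\le\delta/2$. Testing the equation with $\sin n\pi x$ gives
\[
n\pi\,\hat u(n^2\pi^2)=-\langle y_0,\sin n\pi x\rangle\qquad\text{if }n^2\pi^2<\delta.
\]
So $|\hat u(\pi^2)|=1/(2\pi)$, while $\hat u$ has at least $\sqrt\delta/(2\pi)-2$ zeros within distance $\delta/4$ of $\pi^2$. Jensen's formula gives the bound on $M$. If $u\in\E$, then $\hat u$ is rational with at most $N$ zeros.
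\end{proof}

\section{Application}\label{s4}
We give two classes of equations whose principal part is nonlinear.

\subsection{Bellman--Isaacs equations}
Let $L^{ij}\in\mathcal L$ be countably many time-independent operators, and let the functions $g^{ij}(x)$ be measurable and uniformly bounded. Consider
\begin{equation}\label{isaacs}
y_t=\inf_i\sup_j\{L^{ij}y+g^{ij}\},\qquad y(t,0)=u(t),\qquad y(t,1)=0.
\end{equation}

\begin{corollary}
Let $\bar y\in H^2\cap V$ be a steady state of \eqref{isaacs} and let $\delta\ge1$. There is a globally Lipschitz feedback \eqref{fb} for which $\bar y$ is an equilibrium and \eqref{contr} holds for all data in $V$, with $M\le e^{C(\Lambda)\sqrt\delta}$.
\end{corollary}
\begin{proof}
Infima and suprema preserve the two inequalities in (F). So the equation for $y-\bar y$ satisfies (F), and Theorem \ref{th1} applies.
\end{proof}

An example is $y_t=\max\{y_{xx},2y_{xx}\}+qy$, which is unstable without control when $q>\pi^2$. It is positively homogeneous and has no linearization at zero, so small data are no easier than large data.

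\subsection{Nonlinear diffusion with a flux control}
Consider
\begin{equation}\label{flux}
w_t=\partial_x\big(A(x,w,w_x)\big)+qw,\qquad A|_{x=0}=U(t),\qquad A|_{x=1}=0.
\end{equation}
A weak solution belongs to $C([0,T];L^2)\cap L^2(0,T;H^1)$ for all $T$ and satisfies
\[
\frac d{dt}\langle w,\phi\rangle=-U\phi(0)-\langle A(\cdot,w,w_x),\phi'\rangle+q\langle w,\phi\rangle\qquad\text{for all }\phi\in H^1.
\]

\begin{corollary}
Assume that $F=A(x,p,r)+qs$ satisfies (F), and let $\delta\ge1$. There is a static feedback $U=\mathcal G(w)$, globally Lipschitz on $L^2$ with $\mathcal G(0)=0$, such that \eqref{flux} has a unique weak solution for every $w_0\in L^2$, and
\[
\|w(t)-\tilde w(t)\|_2\le e^{C(\Lambda)\sqrt\delta}e^{-\delta t}\|w_0-\tilde w_0\|_2.
\]
\end{corollary}
\begin{proof}
The map $w\mapsto y=-\int_x^1w$ is an isometry from $L^2$ onto $V$. Put $\mathcal G(w)=\K(y)-qy(0)$. The weak formulation with $\phi=1$ is then \eqref{fb}, and with $\phi(0)=0$ it is $y_t=F$. So the closed loop is equivalent to that of Theorem \ref{th1}.
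\end{proof}

\appendix
\section{Appendix: Proofs of Lemmas \ref{low} and \ref{app}}

\begin{proof}[Proof of Lemma \ref{low}]
Put $\sigma(t)=(1-t/\tau)_+$. The \emph{tube} over an interval $J\subset(0,1)$ is
\[
\{(t,x):0\le t\le t_*,\ x-\sigma(t)\in J\}.
\]
It starts to the right of $x=1$ and lies over $J$ for $t\ge\tau$.

In Steps 1 and 2, $\mathcal A$ is any second order elliptic operator in $x$, with smooth coefficients on $[0,t_*]\times[-1,2]$ and no zero order term. No quantitative bound on its coefficients is used. A \emph{tube function} is a continuous function $0\le\eta\le1$ that vanishes outside a tube and satisfies $\eta_t\le\mathcal A\eta$ classically inside it for $t\ne\tau$.

\medskip\noindent\textbf{Step 1.} We construct an oscillating perturbation.

Let $\gamma:[0,\tau]\to(0,1]$ be smooth. Let $J_1<\dots<J_{2N}$ be disjoint open intervals in $(0,\gamma(\tau))$, with tube functions $\eta_i$ and points $x_i\in J_i$ such that $\eta_i(t_*,x_i)\ge p>0$.

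Let $s_j$ be the last time at which $\gamma$ is on or to the left of the left edge of tube $j$. Put $\phi_j(t)=\eta_j(t,\gamma(t))$ for $t\ge s_j$, and $\phi_j(t)=0$ for $t<s_j$. The times $s_j$ increase with $j$. Each $\phi_j$ is continuous and vanishes at $t=\tau$, and $\phi_j(t)=0$ for $t\ge s_k$ if $k>j$.

For $t\le\tau$, let $w_j$ solve $w_t=\mathcal Aw$ in $0<x<\gamma(t)$, with value $\phi_j$ on $\gamma$ and zero on the rest of the parabolic boundary. Extend $w_j(\tau)$ by zero to $[0,1]$, and continue it with zero Dirichlet values up to time $t_*$. By the maximum principle, $w_j\ge0$ and $\sum_jw_j\le1$.

We claim that, for $s_k\le t\le\tau$ and $0\le\xi_1\le\dots\le\xi_k\le\gamma(t)$,
\begin{equation}\label{km}
W_k:=\det[w_j(t,\xi_i)]_{i,j\le k}\ \ge\ Y_k:=\prod_{i\le k}\eta_i(t,\xi_i).
\end{equation}
The determinant solves $\partial_tW_k=\sum_i\mathcal A_{\xi_i}W_k$, and $Y_k$ is a subsolution where it is positive. Both vanish when $t=s_k$, when $\xi_1=0$, and when $\xi_i=\xi_{i+1}$. On the face $\xi_k=\gamma(t)$, the last row of the matrix is $(0,\dots,0,\phi_k)$. There $W_k=\phi_kW_{k-1}\ge Y_k$ by induction, with $W_0=Y_0=1$. The maximum principle first gives $W_k\ge0$. Applied on $\{Y_k>0\}$, it then gives \eqref{km}.

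For $k=2N$ and $t=\tau$, both sides of \eqref{km} vanish if $\xi_k\ge\gamma(\tau)$. The same comparison therefore extends \eqref{km} to $\tau\le t\le t_*$ and $\xi_k\le1$. Thus the matrix $H=[w_j(t_*,x_i)]$ satisfies $\det H\ge p^{2N}$.

Let $D_k$ be the largest modulus of a $k\times k$ minor of $H$. All $D_k$ are positive, and $D_N\le1$ because the rows have $\ell^1$ norm at most $1$. Hence $D_k\ge p^2D_{k-1}$ for some $N<k\le2N$. By Cramer's rule, a submatrix attaining $D_k$ has an inverse with entries bounded by $p^{-2}$.

Consequently there is $\psi=\sum c_jw_j$, with $|c_j|\le1$, such that
\begin{equation}\label{alt}
\psi(t_*)\text{ takes the values }\pm\frac{p^2}{2N}\text{ alternately at $N+1$ of the points }x_i.
\end{equation}
On $\gamma$ we have $|\psi|\le1$, and $\psi=0$ at the points of $\gamma$ outside the tubes.

\medskip\noindent\textbf{Step 2.} We compare numbers of sign changes.

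Let $Z_t=\mathcal AZ$ in $(0,1)$ with zero boundary values, and let $Z(0)$ have fewer than $N$ sign changes. We may suppose that $\|Z(\tau)\|_\infty=\max Z(\tau)=2m>0$. Lemma \ref{sturm}(i), applied to $Z-m$, gives a graph on which $Z>m$. It cannot end on the lateral boundary, so it is defined on $[0,\tau]$. After a small perturbation it is a smooth curve $\gamma$.

Suppose that $2N$ intervals and points as in Step 1 lie to the left of $\gamma(\tau)$, and that $|Z(t_*,x_i)|<mp^2/(2N)$ for all $i$. The function $Z+m\psi$ is positive on $\gamma$ and equals $Z$ at $t=0$. Apply Lemma \ref{sturm}(ii) to $Z+m\psi$ on the left of $\gamma$, and to $Z$ on the right. It shows that $(Z+m\psi)(\tau)$ has fewer than $N$ sign changes, and then so does $(Z+m\psi)(t_*)$. This contradicts \eqref{alt}.

The same argument applies on the right of $\gamma(\tau)$, with reflected tubes. At most one cell contains $\gamma(\tau)$. Suppose that each other cell $I$ contains the base of a tube and a point $x_I$ at which the tube function is at least $p$ at time $t_*$. Then at most $2(2N-1)+1$ cells are exceptional, so
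\begin{equation}\label{abs}
|Z(t_*,x_I)|\ge\frac{p^2}{4N}\|Z(\tau)\|_\infty\quad\text{for more than $4N$ cells.}
\end{equation}

\medskip\noindent\textbf{Step 3.} We prove (i).

Let $J$ be $I$ or $I'$, with centre $x_J$ and half-length $r$, so that $1/(32N)\le r\le1/(16N)$. In its tube put
\[
q=1-\big((x-x_J-\sigma(t))/r\big)^2,\qquad B=q^2.
\]
We have $B_{xx}=(8-12q)/r^2$, $|B_x|\le4q/r$ and $|B_t|\le4Nq/r$. Hence, for some $\nu=\nu(\Lambda)\ge\Lambda$,
\begin{equation}\label{bar}
LB-|B_t|\ge r^{-2}(8\Lambda^{-1}-Cq)\ge-\nu N^2B.
\end{equation}
Let $h$ be the bounded solution of $h_t=Lh$ on $\R$ with $h(0)=1$. Then $e^{-\Lambda t}\le h\le e^{\Lambda t}$. Division by $h$ turns $L$ into an operator $\mathcal A$ as above.

By \eqref{bar}, $\eta=e^{-\nu N^2t}B/h$ is a tube function over $I$, and $\eta(t_*)\ge p:=e^{-CN}$ on $\overline{I'}$. Apply \eqref{abs} to $Z=z/h$, with $x_I$ a minimum point of $|z(t_*)|$ on $\overline{I'}$. This gives (i).

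\medskip\noindent\textbf{Step 4.} We prove (ii).

Now let $h_t=L^*h$ on $\R$. We take $h(0)\ge0$ smooth and compactly supported, equal to $1$ on $[-1,2]$, with integral at most $4$. Then $h>0$ on $[0,t_*]\times[-1,2]$ and $\int_\R h(t)\le C_2:=4e^{4\Lambda}$. Division by $h$ turns $L^*$ into an operator $\mathcal A$.

Let $\zeta_t=L^*\zeta$ in the tube over $I'$, with zero lateral values and $\zeta(0)=B(0)$. Then $0\le\zeta\le h$, so $\eta=\zeta/h$ is a tube function. Since $B$ and $B_x$ vanish on the sides of the tube, \eqref{bar} gives
\[
\frac d{dt}\int\zeta B=\int\zeta(B_t+LB)\ge-\nu N^2\int\zeta B.
\]
Hence $\int_{I'}\zeta(t_*)\ge2p_0$ with $p_0=e^{-CN}$. Put $p=p_0/C_2$ and $G=\{x\in I':\eta(t_*,x)\ge p\}$. Then
\[
\int_Gh(t_*)\ge\int_G\zeta(t_*)\ge2p_0-pC_2=p_0.
\]
So some $x_I\in G$ satisfies $|\varphi/h|(t_*,x_I)\le p_0^{-1}\int_{I'}|\varphi(t_*)|$. Also $\|\varphi(\tau)\|_1\le C_2\|(\varphi/h)(\tau)\|_\infty$. Applying \eqref{abs} to $Z=\varphi/h$ gives (ii).

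\medskip\noindent\textbf{Step 5.} We prove (iii).

Reflect the interval so that $v$ is imposed at $x=1$. Take $\gamma\equiv1$, and take $h$, $\eta$ and $p$ from Step 3. The tube over $I$ meets $\gamma$ exactly at the times $t\in\tau I$.

Suppose that $|v|>e^\Lambda m$ on $2N$ of the intervals $\tau\overline I$, for some $m>0$. Construct $\psi$ from the corresponding tubes. The boundary value of $z/h+m\psi$ has the same sign as $v$ at all times, and its initial value is zero. By Lemma \ref{sturm}(ii), it has fewer than $N$ sign changes at time $t_*$. In view of \eqref{alt}, this forces $\|(z/h)(t_*)\|_\infty\ge mp^2/(2N)$. Hence $m\le e^{CN}\|z(t_*)\|_\infty$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{app}]
Assume $\|z(0)\|_\infty=1$. Put $Z=e^{-\Lambda t}z$, so that $|Z|\le1$ and the zero order coefficient of its equation is nonpositive. Let $\ell=C_3/N^2$, with $C_3$ fixed below, and put $n=\lfloor T/\ell\rfloor$ and $\varepsilon=2^{-n/2}$. It suffices to show that
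\[
w_0=e^{\Lambda T}\operatorname{sgn}(Z(T))\,(|Z(T)|-\varepsilon)_+
\]
has fewer than $N$ sign changes. This is clear if $n=0$, so let $n\ge1$.

Otherwise $Z(T)$ takes alternating values of modulus greater than $\varepsilon$ at $N+1$ points. By Lemma \ref{sturm}(i), these are the endpoints of graphs $\gamma_0<\dots<\gamma_N$ over $[0,T]$, on each of which $Z$ keeps its strict sign. For some $1\le j\le N-1$, the region $D$ between $\gamma_{j-1}$ and $\gamma_{j+1}$ has area at most $2T/(N-1)\le8n\ell/N$.

We may assume that $Z>0$ on $\gamma_j$, so that $Z<0$ on the sides of $D$. The maximum $m(t)$ of $Z$ on the section of $\overline D$ at time $t$ is then nonincreasing, and $m(T)>\varepsilon$.

At least half of the $n$ slabs $k\ell<t<(k+1)\ell$ meet $D$ in a set of area at most $16\ell/N$. On such a slab, choose a smooth $g\ge0$ with $g\ge1$ on $D$ and $\|g\|_{L^2}^2\le17\ell/N$. Solve $\psi_t-a\psi_{xx}-b\psi_x=g$ on the whole slab, with zero initial and boundary values. By \eqref{occ},
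\[
0\le\psi\le C\ell^{3/4}N^{-1/2}=CC_3^{-1/4}\ell\le\ell/2
\]
if $C_3$ is large. The function
\[
m(k\ell)\Big(1-\frac{t-k\ell}\ell+\frac\psi\ell\Big)
\]
is a nonnegative supersolution in the part of $D$ inside the slab, so it dominates $Z$ there. Hence $m((k+1)\ell)\le m(k\ell)/2$. It follows that $m(T)\le2^{-n/2}=\varepsilon$, a contradiction.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BMWK} M.~C. Belhadjoudja, M. Maghenem, E. Witrant, M. Krstic, Stabilization of quasilinear parabolic equations by cubic feedback at boundary with estimated region of attraction, arXiv:2506.18634.
\bibitem{BHe} P. B\'erard, B. Helffer, Sturm's theorem on zeros of linear combinations of eigenfunctions, Expo. Math. 38 (2020).
\bibitem{BE} P. Borwein, T. Erd\'elyi, Polynomials and Polynomial Inequalities, Springer, 1995.
\bibitem{BH} V. Boulard, A. Hayat, F-equivalence for parabolic systems and applications to the stabilization of nonlinear PDE, arXiv:2508.21605.
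\bibitem{BF} P. Brunovsk\'y, B. Fiedler, Numbers of zeros on invariant manifolds in reaction-diffusion equations, Nonlinear Anal. 10 (1986).
\bibitem{CLM} S.-N. Chow, K. Lu, J. Mallet-Paret, Floquet bundles for scalar parabolic equations, Arch. Ration. Mech. Anal. 129 (1995).
\bibitem{CN} J.-M. Coron, H.-M. Nguyen, Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach, Arch. Ration. Mech. Anal. 225 (2017).
\bibitem{CT} J.-M. Coron, E. Tr\'elat, Global steady-state controllability of one-dimensional semilinear heat equations, SIAM J. Control Optim. 43 (2004).
\bibitem{GHMXZ} L. Gagnon, A. Hayat, S. Marx, S. Xiang, C. Zhang, Quantitative Fredholm backstepping and rapid stabilization, arXiv:2605.17941.
\bibitem{JK} R.~C. Jones, L.~A. Karlovitz, Equioscillation under nonuniqueness in the approximation of continuous functions, J. Approx. Theory 3 (1970).
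\bibitem{KK1} I. Karafyllis, M. Krstic, Small-gain-based boundary feedback design for global exponential stabilization of 1-D semilinear parabolic PDEs, arXiv:1809.04039.
\bibitem{KK2} I. Karafyllis, M. Krstic, Global stabilization of a class of nonlinear reaction-diffusion PDEs by boundary feedback, arXiv:1903.10449.
\bibitem{KM} S. Karlin, J. McGregor, Coincidence probabilities, Pacific J. Math. 9 (1959).
\bibitem{KS} N.~V. Krylov, M.~V. Safonov, A certain property of solutions of parabolic equations with measurable coefficients, Math. USSR-Izv. 16 (1981).
\bibitem{LP} H. Lhachemi, C. Prieur, Global output feedback stabilization of semilinear reaction-diffusion PDEs, arXiv:2111.12649.
\bibitem{LW} L\"u and Wang, Small-time global exact controllability to trajectories for the one-dimensional cubic heat equation, arXiv:2612.36364.
\bibitem{M} H. Matano, Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation, J. Fac. Sci. Univ. Tokyo Sect. IA Math. 29 (1982).
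\bibitem{N} D.~J. Newman, Derivative bounds for M\"untz polynomials, J. Approx. Theory 18 (1976).
\bibitem{S} R.~E. Showalter, Monotone Operators in Banach Space and Nonlinear Partial Differential Equations, Amer. Math. Soc., 1997.
\bibitem{X} S. Xiang, Quantitative rapid and finite time stabilization of the heat equation, arXiv:2010.04696.
\bibitem{XXZ1} S. Xiang, Y. Xiao, C. Zhang, Quantitative rapid boundary stabilization via modal decomposition and its application to the Allen--Cahn equation, arXiv:2607.03031.
\bibitem{XXZ2} S. Xiang, Y. Xiao, C. Zhang, Quantitative rapid stabilization for parabolic equations via the linear quadratic theory, arXiv:2606.09063.
\bibitem{XZ} Y. Xiao, C. Zhang, Rapid boundary stabilization of 1D nonlinear parabolic equations, arXiv:2510.03740.
\end{thebibliography}
\end{document}
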